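# Least-squares deblurring in $L_p$ by a Halpern-type algorithm: motion blur versus defocus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the inertial Halpern-type forward-backward algorithm of Adamu, Kitkuan and Seangwattana restores blurred images in the norm of $L_p(\mathbb R^d)$, $1<p<\infty$, $p\ne2$. The blur is the average over a compact convex set $K$ that is centrally symmetric or a polygon. For the least-squares problem with exact data, the algorithm converges for every image if and only if $K$ is a parallelepiped. Thus it removes motion blur, although the forward operator is not accretive, but it can diverge for defocus blur. For a disc in the plane, with anchor weights $O(1/n)$ and no inertia, the worst-case error after $n$ steps is $n^{\sigma+o(1)}$, where $\sigma=\max\{s/3,(6s-1)/7\}$ and $s=|1/2-1/p|$. In $L_5$ the exponent is $4/35$.

**MSC:** 47J25, 47H06, 42B15, 65J20

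**Keywords:** accretive operator, Halpern iteration, image restoration, Fourier multiplier

## 1. Introduction

Let $A$ be a single-valued and $B$ a set-valued operator on a real Banach space $E$. We are concerned with the inclusion
$$0\in(A+B)x.\tag{1.1}$$
The forward-backward method for (1.1) iterates the map $(I+\lambda B)^{-1}(I-\lambda A)$.

In 2012, López et al. [13] proved strong convergence of a Halpern-type version in uniformly convex, $q$-uniformly smooth spaces. In 2016, Pholasa et al. [15] studied a relaxed version, and in 2019 Cholamjiak and Shehu [3] an inertial one. In 2022, Adamu et al. [1] combined relaxation and inertia. All these theorems require $A$ to be inverse strongly accretive.

The algorithm of [1] is tested there on motion-blurred images in the Euclidean norm, and separately on a pointwise affine equation in $L_5$. Remark 4.3 of [1] acknowledges that the imaging application is a Hilbert space one. It is natural to combine the two experiments.

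**Question 1.1.** Does the algorithm deblur in $L_5$, or in any $L_p$ with $p\neq2$?

For $p>2$ this asks for control of the concentrated artifacts that the $L_2$ norm hardly detects. The theorems above do not apply, since the deblurring operator is not accretive in $L_p$ (Remark 3.4).

Other related work also leaves the question open. Linear regularization theory in Banach spaces, as in Plato [16], takes a sectoriality bound as a hypothesis. Schöpfer et al. [17] obtain convergence by inserting duality maps, which changes the algorithm. Powers of Fourier multipliers are a classical topic in the stability theory of difference schemes [2]. Here, however, the iteration symbol can have modulus one on infinitely many hypersurfaces, and it also approaches one at infinity.

The closest results are Fefferman's theorem on the ball multiplier [5] and its parabolic analogue by Kenig and Tomas [11]. We adapt Fefferman's Besicovitch-set argument. We also use the local smoothing theorem of Guth, Wang and Zhang [8].

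In this paper we answer Question 1.1 for least squares ($B=0$) with exact data on $\mathbb R^d$. Among centrally symmetric convex apertures and convex polygons, the algorithm converges for all images exactly for parallelepipeds (Theorem 3.9). For the other apertures in this class, the a priori bound underlying [1] fails even with an $l_1$ penalty and any admissible inertia (Corollary 3.10). Finally, for a disc with anchor weights $O(1/n)$ and no inertia, we find the exact exponent of divergence (Theorem 4.1). To our knowledge these results are new even for the Landweber iteration [12], which is a special case.

## 2. Preliminaries

Throughout, $1<p<\infty$, $p'=p/(p-1)$ and $\hat f(\xi)=\int f(z)e^{-iz\cdot\xi}dz$. We write $m(D)$ for the Fourier multiplier with symbol $m$, and $\|m\|_{M_p}$ for its norm on $L_p$. The first lemma collects standard facts.

**Lemma 2.1** ([4, 6]).

1. *We have $\|m\|_\infty\le\|m\|_{M_p}=\|m\|_{M_{p'}}$. The $M_p$ norm is unchanged by invertible affine substitutions and by adding dummy variables. It is lower semicontinuous under bounded pointwise convergence, and it bounds the norm of $m(D)$ on $L_p(\ell_2)$.*
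2. *(Marcinkiewicz) If $m$ is smooth on $\mathbb R^N$ and $|\xi^{e}\partial^{e} m|\le1$ for all $e\in\{0,1\}^N$, then $\|m\|_{M_p}\le C_{p,N}$.*
3. *(de Leeuw) Restricting a continuous symbol to an affine subspace does not increase its $M_p$ norm.*

The next lemma is a form of Jodeit's periodization principle [10].

**Lemma 2.2.** *Let $\chi\in C_c^\infty(\mathbb R^k)$ and let $m$ be bounded and continuous on $\mathbb R^k\times\mathbb R^k$. Then*
$$M(\xi,\zeta)=\sum_{j\in\pi\mathbb Z^k}\chi(\zeta-j)^2m(\xi,\zeta-j)$$
*satisfies $\|M\|_{M_p}\le C_\chi\|m\|_{M_p}$.*

*Proof.* Let $\hat\psi=\chi$, and define
$$U(f_j)(z,z')=\sum_{j\in2\mathbb Z^k}f_j(z)\psi(z'-j),\qquad (Vf)_j=\int f(\cdot,z')\psi(j-z')\,dz'.$$
These maps are bounded between $\ell_p(2\mathbb Z^k;L_p)$ and $L_p(\mathbb R^{2k})$. By Poisson summation, $2^kVm(D)U$ is the convolution on $\mathbb R^k\times2\mathbb Z^k$ with symbol $M$. The operator $M(D)$ acts by this convolution on each coset, so the bound follows by integrating over the cosets. ∎

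Divergence will come from Besicovitch's construction.

**Lemma 2.3** ([18, Ch. X]). *For every $\varepsilon>0$ there are finitely many rectangles in $\mathbb R^2$, of length $1$ and total area $1$, whose union has area less than $\varepsilon$, and which become disjoint when each is translated by two units along its long axis in a suitable sense.*

The last lemma follows from local smoothing by a standard argument; compare [9].

**Lemma 2.4.** *Let $p\ge4$, $s=1/2-1/p$, $\varepsilon>0$ and $R\ge1$. If $m$ is smooth and supported in $[R/2,2R]$, then on $\mathbb R^2$*
$$\|m(|\cdot|)\|_{M_p}\le C_{p,\varepsilon}R^{2s-1/2+\varepsilon}\,\|(1+|t|)^{s+2\varepsilon}\hat m\|_{L_{p'}(\mathbb R)}.$$

*Proof.* We may assume that $\hat f$ is supported where $|\xi|\asymp R$. Theorem 1.2 of [8] gives
$$\|e^{it|D|}f\|_{L_p(\mathbb R^2\times[1,2])}\lesssim R^{2s-1/2+\varepsilon}\|f\|_p.$$
By scaling, the norm over $U\le|t|\le2U$ is $O(U^{s+\varepsilon}R^{2s-1/2+\varepsilon})\|f\|_p$ for $U\ge1/R$. For $|t|\le1/R$ we have $\|e^{it|D|}f\|_p\lesssim\|f\|_p$. Now write
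$$m(|D|)f=\frac1{2\pi}\int\hat m(t)e^{it|D|}f\,dt,$$
apply Hölder's inequality on each dyadic interval, and sum. ∎

**Remark 2.5.** We use the following facts about Bessel functions [14, §§10.17–10.18]. For $r\ge1$,
$$\frac{2J_1(r)}r=q(r)\cos\Theta(r),\qquad \Theta(r)=r-\frac{3\pi}4+\frac3{8r}+O(r^{-3}).\tag{2.1}$$
Here $q\asymp r^{-3/2}$, $q^{(l)}=O(r^{-3/2-l})$, $\Theta'\asymp1$, and the expansion may be differentiated. Also $J_0(r)=r^{-1/2}\sum_\pm e^{\pm ir}b_\pm(r)$, with $b_\pm^{(l)}=O(r^{-l})$.

## 3. Main results

**Assumption 3.1.** The space $E$ is real $L_p(\mathbb R^d)$. The aperture $K\subset\mathbb R^d$ is compact and convex, with $\dim K\ge1$, and $\mu_K$ is the uniform probability measure on $K$. The blur is $Lx=\mu_K*x$, and $L^*$ is convolution with $\mu_{-K}$. The data are $b=Lx^\dagger$ with $x^\dagger\in E$, and
$$Ax=L^*(Lx-b),\qquad Bx=\rho\operatorname{Sign}x,\quad\rho\ge0.$$

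This is the continuous, noise-free form of problem (4.3) of [1]. The resolvent of $B$ is pointwise soft thresholding, and $\rho=0$ is least squares. The operator $H=L^*L$ has symbol $a=|\hat\mu_K|^2\in[0,1]$. Parallelepipeds may have any dimension from $1$ to $d$; a segment gives motion blur.

**Assumption 3.2.** The parameters are nonnegative and satisfy:

- (A1) $\beta_n<1$ and $\beta_n\to0$;
- (A2) $\sum\epsilon_n<\infty$;
- (A3) $0<\inf\lambda_n\le\sup\lambda_n<2$ and $\sup\gamma_n<1$.

**Algorithm 3.3** ([1]).

**Step 0.** Take $u,x_0,x_1\in E$ and $n=1$.

**Step 1.** Take any $\alpha_n\ge0$ with $\alpha_n\|x_n-x_{n-1}\|_p\le\epsilon_n$.

**Step 2.** Put
$$\begin{cases}y_n=x_n+\alpha_n(x_n-x_{n-1}),\\ v_n=\beta_nu+(1-\beta_n)(I+\lambda_nB)^{-1}(y_n-\lambda_nAy_n),\\ x_{n+1}=\gamma_ny_n+(1-\gamma_n)v_n.\end{cases}$$

**Step 3.** Increase $n$ by one and return to Step 1.

**Remark 3.4.** If $p\ne2$, then $A$ is not accretive. To see this, choose a periodic step function $g$ with values $1$ and $-2$ such that the means $g_0$ of $g$ and $g_1$ of $|g|^{p-2}g$ have opposite signs. This is possible because $2\ne2^{p-1}$. Let $\phi\ge0$ be a nonzero bump function, let $\omega\ne0$ be parallel to $K$, and put $f_N(z)=\phi(z)g(N\omega\cdot z)$.

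By the Riemann–Lebesgue lemma, $Hf_N\to g_0H\phi$ in $L_2$. Also $|f_N|^{p-2}f_N\rightharpoonup g_1\phi^{p-1}$. Hence
$$\langle Hf_N,|f_N|^{p-2}f_N\rangle\to g_0g_1\langle H\phi,\phi^{p-1}\rangle<0.$$

We next derive a formula for the error. Set $\theta_0=1$ and, for $1\le k\le n$,
$$\theta_n=(1-\gamma_n)\beta_n,\qquad \tau_n=\frac{\lambda_n(1-\gamma_n)(1-\beta_n)}{1-\theta_n},$$
$$\pi_{n,k}=\prod_{j=k}^{n-1}(1-\theta_j),\qquad Q_{n,k}(t)=\prod_{j=k}^{n-1}(1-\tau_jt),\qquad P_n=\sum_{k=1}^n\theta_{k-1}\pi_{n,k}Q_{n,k}.$$
Then $\inf\tau_n>0$ and $\tau_n\le\lambda_n$. Since $\sum_{k\le l}\theta_{k-1}\pi_{n,k}=\pi_{n,l}$, the polynomial $P_n$ is a convex combination of the $Q_{n,k}$. It satisfies
$$P_1=1,\qquad P_{n+1}(t)=\theta_n+(1-\theta_n)(1-\tau_nt)P_n(t).\tag{3.1}$$
For $\rho=0$, Step 2 reads $x_{n+1}-x^\dagger=\theta_n(u-x^\dagger)+(1-\theta_n)(I-\tau_nH)(y_n-x^\dagger)$. Put $h_1=y_1-u$ and $h_k=y_k-x_k$ for $k\ge2$. Then $\sum\|h_k\|_p<\infty$ and, for $n\ge2$,
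$$x_n-x^\dagger=P_n(H)(u-x^\dagger)+\sum_{k<n}\pi_{n,k}Q_{n,k}(H)h_k.\tag{3.2}$$

Fix $t_*>1$ with $t_*\sup\lambda_n<2$, and a smooth function $\iota$ equal to $1$ on $[0,1]$ and to $0$ on $[t_*,\infty)$.

**Lemma 3.5.**

1. *For $G=P_n$ or $G=Q_{n,k}$ we have $|G|\le1$ and $|t^lG^{(l)}(t)|\le C_l$ on $[0,t_*]$. For fixed $k$, both sequences tend to zero pointwise on $(0,1]$.*
2. *There are $t_\nu\downarrow0$ and indices $n_\nu$ such that $P_{n_\nu}(t_\nu y)$ converges, locally uniformly in $y>0$, to a bounded nonconstant function.*
3. *If $\beta_n=O(1/n)$, then for $n\ge2$ and $t\in[0,t_*]$,*
$$|P_n^{(l)}(t)|\le C_ln^l(1+nt)^{-1-l},\qquad 1-P_n(t)\ge c\min\{nt,1\}.$$

*Proof.* There is $c>0$ with $|1-\tau_jt|\le e^{-ct}$ on $[0,t_*]$. Hence
$$|Q_{n,k}^{(l)}(t)|\le C_l(n-k)^le^{-c(n-k)t},\qquad C_0=1.\tag{3.3}$$
Together with (3.1) and $\theta_n\to0$, this gives (1).

For (2), fix $0<t\le1/32$ and write $P_j=P_j(t)\in[0,1]$. Let $n$ be the first index with $P_n\le1/2$, and let $\ell=\lfloor1/(16t)\rfloor$. By (3.1),
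$$P_{j+1}-P_j\ge\theta_j(1-P_j)-2t.$$
Thus $n>\ell$, and $1/2<P_j\le5/8$ for $n-\ell\le j<n$. Summing over these $j$ gives $\sum\theta_j\le1/3$.

The numbers $\Delta_j=-tP_j'(t)\ge0$ satisfy $\Delta_{j+1}=(1-\theta_j)[(1-\tau_jt)\Delta_j+\tau_jtP_j]$. Therefore
$$\Delta_n\ge\Big(1-\frac13-\frac18\Big)\frac{\ell t}2\inf_j\tau_j\ge c'>0,$$
with $c'$ independent of $t$. By (1) and the Arzelà–Ascoli theorem, the functions $y\mapsto P_{n(t)}(ty)$ converge in $C^1_{\rm loc}(0,\infty)$ along a sequence $t\to0$. The limit has derivative at most $-c'$ at $y=1$.

For (3), the terms with $k\le n/2$ contribute $O(n^le^{-cnt/2})$ to $P_n^{(l)}$. Each remaining weight is $O(1/n)$, and summing (3.3) gives the first bound. The terms with $k\le n/2$ have total weight $\pi_{n,\lfloor n/2\rfloor}\gtrsim1$, and for them $Q_{n,k}(t)\le e^{-cnt/2}$. This gives the second bound. ∎

**Theorem 3.6.** *Let Assumptions 3.1 and 3.2 hold, with $\rho=0$ and $K$ a parallelepiped. Then, for each $1<p<\infty$, every sequence generated by Algorithm 3.3 converges to $x^\dagger$ in $L_p$.*

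*Proof.* After a linear change of variables, $a(\xi)=\prod_{j\le\dim K}(\sin\xi_j/\xi_j)^2$. By Lemma 2.1(1) we may take $\dim K=d$ when estimating multipliers.

We treat numerator and denominator as functions of independent variables. For $G$ as in Lemma 3.5(1) and $\delta>0$, put
$$m_\delta(\xi,\zeta)=(\iota G)\Big(\prod_j\frac{\sin^2\zeta_j}{\xi_j^2+\delta}\Big).$$
Choose $\chi\in C_c^\infty((-3\pi/4,3\pi/4)^d)$ with $\sum_{j\in\pi\mathbb Z^d}\chi(\zeta-j)^3=1$.

The operators $\xi_j\partial_{\xi_j}$ and $\zeta_j\partial_{\zeta_j}$ multiply the argument of $\iota G$ by $-2\xi_j^2/(\xi_j^2+\delta)$ and $2\zeta_j\cot\zeta_j$, respectively. Each factor depends on one variable and is bounded for $\zeta\in\operatorname{supp}\chi$. By Lemmas 3.5(1) and 2.1(2), $\|\chi(\zeta)m_\delta\|_{M_p}$ is bounded uniformly in $G$ and $\delta$.

Since $m_\delta$ is $\pi$-periodic in $\zeta$, Lemma 2.2 applied to $\chi m_\delta$ gives a uniform bound for $m_\delta$. Restricting to $\zeta=\xi$ and letting $\delta\to0$, we obtain
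$$\sup_n\|P_n(a)\|_{M_p}+\sup_{n,k}\|Q_{n,k}(a)\|_{M_p}<\infty\qquad(1<p<\infty).\tag{3.4}$$

As $a>0$ almost everywhere, $P_n(H)$ and $Q_{n,k}(H)$ tend strongly to zero in $L_2$. By (3.4) and interpolation they do so in $L_p$ on Schwartz functions, and hence on all of $L_p$. Dominated convergence in (3.2) finishes the proof. ∎

The converse needs two lemmas. The first adapts the argument of [5]. Call a continuous map $v$ from an interval into $\mathbb R^2\setminus\{0\}$ *turning* if its direction is constant on no subinterval.

**Lemma 3.7.** *Let $v$ be turning, and let $\varphi$ be bounded, even, continuous and nonconstant on $\mathbb R\setminus\{0\}$. Suppose that symbols $m_\nu$ on $\mathbb R^2$, numbers $\delta_\nu>0$ and points $\xi_\nu(r)$ satisfy*
$$m_\nu(\xi_\nu(r)+\delta_\nu\eta)\to\varphi(v(r)\cdot\eta)$$
*for each $r$ and almost every $\eta$. Then $\sup_\nu\|m_\nu\|_{M_p}=\infty$ for every $p\ne2$.*

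*Proof.* Suppose the norms are bounded. By duality we may take $p<2$. Given finitely many $r_j$ and $f_j\in L_2\cap L_p$, apply the $\ell_2$-valued bound for $m_\nu(\delta_\nu D)$ to the functions $e^{iz\cdot\xi_\nu(r_j)/\delta_\nu}f_j$. Plancherel's theorem and Fatou's lemma give
$$\Big\|\Big(\sum_j|\varphi(v(r_j)\cdot D)f_j|^2\Big)^{1/2}\Big\|_p\le C\Big\|\Big(\sum_j|f_j|^2\Big)^{1/2}\Big\|_p.\tag{3.5}$$

Since $\varphi$ is not a polynomial, the support of its inverse Fourier transform contains a point $2\ell>0$. So there is $g\in C_c^\infty(0,\ell)$ with $(\varphi(D)g)(5\ell/2)\ne0$. Dilating (3.5) and shrinking the interval, we may assume that $|v|$ is close to $1$. By continuity we then have
$$\|\varphi(|v(r)|D)g\|_{L_p(2\ell,3\ell)}\ge c>0\quad\text{for all }r.$$

The directions of $v$ fill an arc. Dilate the rectangles of Lemma 2.3 by $\ell$. After a rotation, a subfamily $\{S_j\}$ of total area $\asymp1$ has its translation directions in this arc, say along $v(r_j)$. Let $f_j$ be supported in $S_j$ and equal there to $g$ of the coordinate along $v(r_j)$.

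The translated rectangles are disjoint, so the left side of (3.5) is $\gtrsim1$. By Hölder's inequality, the right side is
$$\lesssim\Big(\sum|S_j|\Big)^{1/2}\Big|\bigcup S_j\Big|^{1/p-1/2}\lesssim\varepsilon^{1/p-1/2}.$$
This is a contradiction for small $\varepsilon$. ∎

**Lemma 3.8.** *Let $K$ be centrally symmetric or a polygon, but not a parallelepiped, and let $t_\nu\downarrow0$. Then on some affine plane, identified with $\mathbb R^2$, we have*
$$t_\nu^{-1}a(\xi_\nu(r)+\delta_\nu\eta)\to(v(r)\cdot\eta)^{2k}\quad\text{for all }r,\eta,$$
*with a turning map $v$, an integer $k\ge1$, and suitable $\delta_\nu>0$ and $\xi_\nu(r)$.*

*Proof.* We may assume $\dim K=d$. The assertion is invariant under affine transformations of $K$.

*Symmetric sets.* We use induction on $d$; the case $d=1$ is vacuous. Let $K=-K$, so that $f=\hat\mu_K$ is real and analytic. It takes a negative value. Otherwise $f$ would be integrable, being the nonnegative transform of a bounded integrable function, and $1_K$ would have a continuous representative.

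Write $\xi=(\xi',\xi_d)$, with the last axis through a point where $f<0$. For every $\xi'$ near $0$, the function $f(\xi',\cdot)$ changes sign, so it has a zero of finite order. The zeros of order $k$ are covered by countably many analytic graphs $\xi_d=g(\xi')$ over balls, on which $\partial_d^{k-1}f=0\ne\partial_d^kf$.

For some $k$ and one such graph, the functions $\partial_d^jf(\xi',g(\xi'))$, $j<k$, therefore vanish on a set of positive measure. Being analytic, they vanish identically. Near this graph,
$$f(\xi)=U(\xi)(\xi_d-g(\xi'))^k,\qquad U\ne0.$$

If $g$ is not affine, restrict $\xi'$ to a line, parametrized by $r$, and take an interval on which $g''\ne0$. In the plane over this line, the conclusion holds with
$$\xi_\nu(r)=(r,g(r)),\qquad\delta_\nu=t_\nu^{1/(2k)},\qquad v(r)=|U(r,g(r))|^{1/k}(-g'(r),1).$$

If $g$ is affine, then $f$ vanishes on a whole hyperplane, which misses the origin. Change coordinates so that it is $\{\xi_d=2\pi\}$. Fourier uniqueness in the other variables shows that $\int e^{-2\pi iz_d}dz_d=0$ over almost every vertical chord of $K$. These chords have integer length, so by continuity the length is constant over the interior of the projection $K'$ of $K$.

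The upper boundary of $K$ is concave and the lower one is convex, so both are affine. After a shear, $K=K'\times[-c,c]$. The set $K'$ is symmetric and is not a parallelepiped, and $f(\xi',0)=\hat\mu_{K'}(\xi')$. The induction hypothesis applies.

*Nonsymmetric polygons.* Let $z_j$ be the vertices in order, let $e_j=z_{j+1}-z_j$, and let $n_j$ be the outer normal to $e_j$ of length $|e_j|$. The divergence theorem gives
$$\hat\mu_K(\xi)=\sum_jc_j(\xi)\big(e^{-i\xi\cdot z_j}-e^{-i\xi\cdot z_{j+1}}\big),\qquad c_j(\xi)=\frac{\xi\cdot n_j}{|K|\,|\xi|^2\,(\xi\cdot e_j)}.$$
For unit vectors $\omega$ orthogonal to no edge, put $v(\omega)=\sum c_j(\omega)e_j$. Since $\sum n_j=0$, we have $v(\omega)\perp\omega$.

As $K$ is not symmetric, there is an edge $e$ such that the edge vectors parallel to $e$ have nonzero sum. Parallel edges have the same $c_j$, so $|v(\omega)|\to\infty$ as $\omega$ approaches $e^\perp$. Thus $v$ is nonzero, and hence turning, on some arc.

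By compactness of the torus, the set
$$Z_\delta=\{\xi:|e^{-i\xi\cdot z_j}-1|\le\delta^2\text{ for all }j\}$$
meets every disc of some radius $N(\delta)\ge1$. Let $\delta_\nu\to0$ so slowly that $R_\nu=\delta_\nu^{1/2}t_\nu^{-1/4}$ satisfies $R_\nu/N(\delta_\nu)\to\infty$. Choose $\xi_\nu(\omega)\in Z_{\delta_\nu}$ within distance $N(\delta_\nu)$ of $R_\nu\omega$. Then
$$\hat\mu_K(\xi_\nu(\omega)+\delta_\nu\eta)=R_\nu^{-2}\sum_j(c_j(\omega)+o(1))\big(i\delta_\nu\eta\cdot e_j+O(\delta_\nu^2)\big)=t_\nu^{1/2}\big(iv(\omega)\cdot\eta+o(1)\big).$$
This is the conclusion with $k=1$. ∎

**Theorem 3.9.** *Let Assumptions 3.1 and 3.2 hold, with $\rho=0$ and $p\ne2$. Let $K$ be centrally symmetric or a polygon. The following are equivalent.*

1. *$K$ is a parallelepiped.*
2. *For every $x^\dagger\in L_p$, every sequence generated by Algorithm 3.3 converges to $x^\dagger$ in $L_p$.*
3. *For every $x^\dagger\in L_p$, the sequence with $x_1=u=0$ and $\alpha_n\equiv0$ is bounded in $L_p$.*
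4. *$A$ is accretive for some equivalent norm on $L_p$.*

*Proof.* Theorem 3.6 gives (1)⇒(2), and (2)⇒(3) is clear. If (1) holds, then (3.4) with $\tau_n\equiv1$ shows that $\sup_{n\ge0}\|(I-H)^nf\|_p$ is an equivalent norm. In this norm $I-H$ is nonexpansive, so (4) holds.

If (3) holds, then $\sup\|P_n(a)\|_{M_p}<\infty$ by (3.2) and the uniform boundedness principle. In this case take $G_\nu=P_{n_\nu}$ and $t_\nu$ from Lemma 3.5(2). If (4) holds, then the semigroup $e^{-tH}$ is bounded. In this case take $G_\nu(t)=e^{-\nu t}$ and $t_\nu=1/\nu$.

In both cases $\sup\|G_\nu(a)\|_{M_p}<\infty$, and $G_\nu(t_\nu y)\to F(y)$ locally uniformly on $(0,\infty)$, with $F$ bounded and nonconstant. Suppose (1) fails. Restrict $G_\nu(a)$ to the plane of Lemma 3.8, using Lemma 2.1(3). This contradicts Lemma 3.7 with $\varphi(y)=F(y^{2k})$. ∎

When $0$ solves (1.1) and $x_0=x_1=u$, the proof of [1, Lemma 3.4] yields $\|x_n\|\le\|u\|+\sum\epsilon_k$ under the hypotheses made there. For the apertures excluded by Theorem 3.9, neither a penalty nor inertia restores a bound of this kind.

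**Corollary 3.10.** *Let Assumptions 3.1 and 3.2 hold, with $p\neq2$, $b=0$ and any $\rho\ge0$. Let $K$ be centrally symmetric or a polygon, but not a parallelepiped. However Step 1 is carried out, there is no $C$ such that $\sup_n\|x_n\|_p\le C(1+\|u\|_p)$ for all $x_0=x_1=u\in L_p$.*

*Proof.* Take $u=Nf$ and divide the iteration by $N$. The thresholds become $\lambda_n\rho/N$, and the inertial terms have norm at most $\epsilon_n/N$. By induction on $n$, $x_n/N\to P_n(H)f$ in $L_p$ as $N\to\infty$. The proposed bound would give $\sup\|P_n(H)\|\le C$, contrary to Theorem 3.9. ∎

## 4. Applications

### 4.1. Application to defocused images

Defocus through a circular aperture corresponds to a disc. For $\rho=0$, $x_1=u=0$ and $\alpha_n\equiv0$, formula (3.2) identifies the worst-case error:
$$\mathcal E_n(p):=\sup_{\|x^\dagger\|_p\le1}\|x_n-x^\dagger\|_p=\|P_n(H)\|_{L_p\to L_p}.$$

**Theorem 4.1.** *Let $K$ be a disc in $\mathbb R^2$, and let Assumption 3.2 hold with $\beta_n=O(1/n)$. For $1<p<\infty$ put*
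$$s=\Big|\frac12-\frac1p\Big|,\qquad\sigma=\max\Big\{\frac s3,\frac{6s-1}7\Big\}.$$
*Then, for every $\varepsilon>0$ and all large $n$,*
$$c\,n^{\sigma}\le\mathcal E_n(p)\le C_\varepsilon n^{\sigma+\varepsilon}.$$

The two branches meet at $p=22/17$ and $p=22/5$. The first comes from frequencies near $n^{1/3}$. The second comes from frequencies near $n^{1/7}$ and depends on the term $3/(8r)$ in (2.1).

*Proof.* We may take the unit disc. The case $p=2$ is immediate, so by duality let $p>2$.

**Step 1: decomposition.** Let $\chi_0$ be smooth, equal to $1$ on $[0,5/4]$ and to $0$ on $[3/2,\infty)$. Put $\chi(w)=\chi_0(w)-\chi_0(2w)$. Regard $a$ as a function of $r=|\xi|$. For real $R\ge2$ define
$$m(r)=\chi(r/R)P_n(a(r)),\qquad T=n^{1/2}R^{-3/2}.$$
By Lemma 3.5(3), the even function $g_n(y)=(\iota P_n)(y^2/n)$ satisfies $|g_n^{(l)}(y)|\lesssim(1+|y|)^{-2-l}$. We have
$$m(r)=\Phi(r/R,\Theta(r)),\qquad\Phi(w,\zeta)=\chi(w)\,g_n\big(n^{1/2}q(Rw)\cos\zeta\big).$$

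Suppose $T\ge1$. Then
$$|\partial_w^k\partial_\zeta^l\Phi|\lesssim T^l(1+T|\cos\zeta|)^{-2}.\tag{4.1}$$
Write $\Phi=\sum_jc_j(w)e^{ij\zeta}$. From (4.1) we get
$$\|m^{(l)}\|_{L_2(\mathbb R)}\lesssim T^l(R/T)^{1/2},\qquad|c_j^{(l)}|\lesssim N_j:=T^{-1}(1+|j|/T)^{-4}.\tag{4.2}$$

Put $t_j=j\Theta'(R)$ and $\Psi(w)=\Theta(Rw)-R\Theta'(R)w$. By (2.1), on $[1/2,2]$ we have $\Psi^{(l)}=O(1/R)$ for $l\ge1$, and $\Psi''\asymp1/R$ for large $R$. Moreover,
$$m(r)=\sum_je^{it_jr}f_j(r/R),\qquad f_j=c_je^{ij\Psi}.\tag{4.3}$$

**Step 2: the upper bound.** Let $p\ge4$. Take $\varepsilon$ so small that $\omega=s+2\varepsilon\le1$, and put $W(t)=(1+|t|)^\omega$. For $T\ge1$, (4.2), Plancherel's theorem and the Cauchy–Schwarz inequality give
$$\|W\hat m\|_2\lesssim T^\omega(R/T)^{1/2},\qquad\|W\hat m\|_1\lesssim T^\omega R^{1/2}.$$

We need a second $L_1$ estimate. With $\Lambda_j=1+|j|/R$, we have $|f_j^{(l)}|\lesssim N_j\Lambda_j^l$. The same two tools give
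$$\int(1+|y|/\Lambda_j)|\hat f_j(y)|\,dy\lesssim N_j\Lambda_j^{1/2}.$$
Since $W(t_j+y/R)\lesssim(1+|j|)^\omega(1+|y|/\Lambda_j)$, it follows from (4.3) that
$$\|W\hat m\|_1\lesssim\sum_jN_j(1+|j|)^\omega\Lambda_j^{1/2}\lesssim T^\omega(1+T/R)^{1/2}.$$

Now $\|W\hat m\|_{p'}\le\|W\hat m\|_1^{2s}\|W\hat m\|_2^{1-2s}$, so Lemma 2.4 yields
$$\|m(|\cdot|)\|_{M_p}\lesssim n^\varepsilon\begin{cases}R^sT^{2s-1/2},&1\le T\le R,\\ T^{3s-1/2},&R\le T\le R^2,\\ R^{2s}T^{2s-1/2},&T\ge R^2.\end{cases}$$
For fixed $n$, each expression is a power of $R$. It therefore suffices to evaluate them at $R=n^{1/3},n^{1/5},n^{1/7},1$. The resulting exponents of $n$ are
$$\frac s3,\qquad\frac{6s-1}{10},\qquad\frac{6s-1}7,\qquad s-\frac14.$$
For $1/4\le s<1/2$, their maximum is $\sigma$. Thus the $O(\log n)$ dyadic values of $R$ with $T\ge1$ contribute $O(n^{\sigma+2\varepsilon})$.

For $T<1$, all derivatives of $\Phi-\chi$ are $O(T^2)$, because $g_n$ is even and $g_n(0)=1$. The argument for $T=1$ then bounds the multiplier $\chi(r/R)(P_n(a)-1)$ by $CT^2R^{s+\varepsilon}$. The sum over dyadic $R>n^{1/3}$ is $O(n^{(s+\varepsilon)/3})$.

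Two terms remain. The sum of the cutoffs $\chi(r/R)$ with $T<1$ is a dilate of $1-\chi_0$. The symbol $\chi_0P_n(a)$ has uniformly bounded derivatives, since $a>0$ on $[0,3/2]$. Both have bounded $M_p$ norm.

As $\varepsilon$ is arbitrary, the upper bound follows for $p\ge4$. At $p=4$ we have $\sigma=1/12$, and interpolation with $\mathcal E_n(2)=1$ covers $2<p<4$.

**Step 3: locating the kernel.** Let $R$ be large and $T\ge1$. Let $\kappa$ be the kernel on $\mathbb R^2$ with $\hat\kappa=m(|\cdot|)$. By (4.2),
$$\int|\kappa|^2\lesssim R^2/T,\qquad\int|z|^4|\kappa|^2\lesssim R^2T^3.$$

The interval $[R,9R/8]$ contains $\asymp R$ zeros $r_k$ of $\cos\Theta$. At each of them $m(r_k)=1$. Also $na(r_k+1/T)\asymp1$, so $m(r_k+1/T)\le1-c$ by Lemma 3.5(3). Applying Cauchy–Schwarz on each interval $[r_k,r_k+1/T]$ gives
$$\int|z|^2|\kappa|^2\asymp\int|m'(r)|^2r\,dr\gtrsim R^2T.$$
By the two upper bounds, the regions $|z|<\delta T$ and $|z|>T/\delta$ contribute only $O(\delta^2R^2T)$ to this integral. For a fixed small $\delta$ we obtain
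$$\int_S|\kappa|^2\gtrsim R^2/T,\qquad S=\{\delta T\le|z|\le T/\delta\}.\tag{4.4}$$

We have $\kappa=P_n(H)\phi_R$, where $\hat\phi_R=\chi(|\cdot|/R)$ and $\|\phi_R\|_{p'}\asymp R^{1-2s}$. Using duality and $\int_S|\kappa|^2\le\|\kappa\|_{p'}^{p'}\sup_S|\kappa|^{2-p'}$, we conclude that
$$\mathcal E_n(p)\gtrsim R^{2s-1}(R^2/T)^{1/2+s}\Big(\sup_S|\kappa|\Big)^{-2s}.\tag{4.5}$$

**Step 4: the lower bounds.** Recall that $\kappa(z)=\frac1{2\pi}\int m(r)J_0(r|z|)\,r\,dr$.

First take $R=n^{1/3}$, so that $T=1$. The bound $|J_0(r)|\lesssim r^{-1/2}$ gives $\sup_S|\kappa|\lesssim R^{3/2}$. Then (4.5) gives $\mathcal E_n(p)\gtrsim R^s=n^{s/3}$.

Next take $R=n^{1/7}$, so that $T=R^2$. For $z\in S$, (4.3) and Remark 2.5 give
$$|\kappa(z)|\lesssim R^{1/2}\sum_\pm\sum_j\Big|\int\tilde c_{j,\pm}(w)\,e^{i(j\Psi(w)+R\Delta w)}dw\Big|,\qquad\Delta=t_j\pm|z|.$$
The amplitudes are supported in $[1/2,2]$ and are $O(1/T)$, as are their derivatives. Fix a large constant $C_1$ and distinguish two cases.

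- If $|\Delta|\ge C_1(1+|j|/R^2)$, two integrations by parts bound the integral by $CT^{-1}(R\Delta)^{-2}$. These terms sum to $O(T^{-1}R^{-2})$.
- Otherwise $|j|\asymp R^2$ and $\Delta=O(1)$, so there are only $O(1)$ such indices. For them $|j\Psi''|\asymp R$, and van der Corput's lemma bounds the integral by $CT^{-1}R^{-1/2}$.

Hence $\sup_S|\kappa|\lesssim R^{-2}$, and (4.5) gives $\mathcal E_n(p)\gtrsim R^{6s-1}=n^{(6s-1)/7}$. ∎

For $p>4$, divergence already occurs for continuous images of finite extent.

**Corollary 4.2.** *In the setting of Theorem 4.1, let $p>4$, $\rho=0$, $x_1=u=0$ and $\alpha_n\equiv0$. There is a continuous, compactly supported $x^\dagger$ with $0\le x^\dagger\le1$ such that $x_n\to x^\dagger$ in $L_2$ but $\sup_n\|x_n\|_p=\infty$.*

*Proof.* Take $R=n^{1/3}$, so that $S$ is a fixed annulus. By (4.4) and Step 4, $\int_S|\kappa|\gtrsim R^{1/2}$. Let $X$ be the space of continuous functions supported in a fixed larger disc, with the supremum norm. For $f\in X$,
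$$|\langle f,\kappa\rangle|=|\langle P_n(H)f,\phi_R\rangle|\lesssim R^{2/p}\|P_n(H)f\|_p.$$
Hence $\|P_n(H)\|_{X\to L_p}\gtrsim R^{1/2-2/p}\to\infty$. By the uniform boundedness principle, $P_n(H)f$ is unbounded for some $f\in X$. A multiple of its positive or negative part serves as $x^\dagger$. Convergence in $L_2$ follows from Lemma 3.5(1), since $a>0$ almost everywhere. ∎

### 4.2. An example in $L_5(\mathbb R^2)$

**Example 4.3.** Take $\rho=0$ and the parameters of the imaging experiment in [1]:
$$\beta_n=\frac1{1000n},\qquad\gamma_n=\frac1{(n+1)^8},\qquad\epsilon_n=\frac1{(n+1)^6},\qquad\lambda_n=0.001.$$
They satisfy Assumption 3.2. For motion blur of any length and direction, Algorithm 3.3 converges in $L_5$ to every image $x^\dagger\in L_5$. Among regular polygonal apertures, the same is true only for the square. For a circular aperture we have $s=3/10$, so without inertia the worst-case error is
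$$\mathcal E_n(5)=n^{4/35+o(1)}.$$

## 5. Conclusion

For least-squares deblurring in $L_p$, $p\ne2$, the convergence of Algorithm 3.3 depends on the shape of the aperture. Among centrally symmetric convex sets and convex polygons, it holds for all images exactly for parallelepipeds. For the disc, with anchor weights $O(1/n)$ and no inertia, we have determined the exponent of divergence. We have not classified the remaining nonsymmetric apertures. For $\rho>0$ we have proved only the failure of the a priori bound, and convergence for individual images is left open.
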